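# CONSISTENT ESTIMATION UNDER ARBITRARY HETEROGENEITY: A HELLY APPROACH FOR CONVEX CRITERIA

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider independent observations with positive densities whose logarithms are concave in a parameter ranging over an open convex subset of $\mathbb R^p$. We show that a consistent estimator exists if and only if distinct parameter values give mutually singular laws to the infinite sample, that is, if and only if Kakutani's condition holds. No moment, tightness, equicontinuity or design condition is needed. One estimator, a majority vote among $4p$ random blocks, is consistent whenever any estimator is, and obeys a finite sample bound with universal constants. The tool is a one-sided uniform law for convex criteria that follows from Helly's theorem. Maximum likelihood does not share this property. In the logit model with nonrandom regressors, Kakutani's condition implies weak consistency of the maximum likelihood estimator for every design if and only if $p\le2$.

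**Key words:** Uniform laws of large numbers, heterogeneous data, Kakutani's condition, concave likelihood, median of means, logit model.

## 1. INTRODUCTION

Generic uniform laws of large numbers (ULLNs) turn pointwise statements about a criterion $\sum_{t=1}^n q_t(z_t,\theta)$ into statements that hold uniformly in $\theta$. Their main use is to prove consistency, and much of their development has aimed at admitting more heterogeneous data. Hoadley [12] required a strong equicontinuity condition, which Andrews [1] replaced by a Lipschitz condition. Pötscher and Prucha [18] showed that equicontinuity is needed only after truncation, provided the discarded tails are negligible on average. They obtained this from moment and tightness conditions. Such laws use one norming for all parameter values. They do not reach designs in which information accumulates at unrelated, and possibly very slow, rates in different directions.

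How much heterogeneity can consistent estimation tolerate? For independent observations with positive densities there is an obvious limit. Let $h_t(\theta,\theta')$ be the squared Hellinger distance between the laws of $z_t$ under $\theta$ and $\theta'$. By Kakutani's theorem [13], no consistent estimator exists unless

$$\sum_{t=1}^\infty h_t(\theta,\theta')=\infty\qquad\text{for all }\theta\ne\theta'. \tag{1}$$

This is a purely pointwise condition, and the question is whether it suffices.

It does in Gaussian linear regression, see Lai, Robbins and Wei [14]. Wu [22] studied its analogue in nonlinear regression and proved sufficiency for finite parameter spaces, or under further conditions. For the logit model and other generalized linear models, the consistency theorems in [8, 10, 11] restrict the regressors or the local variation of the information matrix. Estimators built from tests [3, 5] need the information to exceed an entropy term. For exponential family regression with an arbitrary design, the term in Baraud and Chen [4] is of order $p\log n$.

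We prove that (1) is sufficient in every model with a concave log-likelihood. This class contains the logit, probit, ordered response and Poisson models, all canonical generalized linear models, and linear regression with a positive log-concave error density, cp. Pratt [19]. The regressors may be any nonrandom sequence. Our finite sample bound requires information of order $p$ only, whatever the sample size. We also show that maximum likelihood cannot deliver this result, even in the logit model.

The form of our estimator is taken from Birgé's T-estimators [5] and from the median-of-means tournaments of Lugosi and Mendelson [16] and Lecué and Lerasle [15]. Those papers obtain uniformity from entropy or Rademacher bounds. We obtain it from Helly's theorem, using an argument known from discrete geometry [2, 17] and scenario optimization [6]. To our knowledge its use in this role is new, as are Lemma 1 and Theorems 2–4. Our counterexample builds on a phenomenon established by Chardon, Pathak and Zhivotovskiy [7]: the worst-case likelihood ratio statistic of the logit model is unbounded once $p\ge2$.

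Section 2 gives the basic uniform law and defines the estimator. Section 3 contains the main results, and Section 4 comments on them. Section 5 treats maximum likelihood in the logit model. The proofs are in two appendices.

## 2. A BASIC UNIFORM LAW AND THE MAJORITY ESTIMATOR

### 2.1. *The basic uniform law*

Throughout, $\Theta$ is a nonempty open convex subset of $\mathbb R^p$, and $\|\cdot\|$ is an arbitrary norm. A *random convex function* is a map $X:\Omega\times\Theta\to\mathbb R$ that is measurable in its first argument and convex, hence continuous, in its second.

**Theorem 1.** *Let $X_1,\dots,X_B$ be independent random convex functions and let $A\subseteq\Theta$ be compact and convex. Suppose $\mathrm P(X_b(\theta)\le0)\le\alpha\le1$ for all $b$ and all $\theta\in A$. Then for $p<m\le B$,*

$$\mathrm P\Big(\sup_{\theta\in A}\sum_{b=1}^B\mathbf 1\{X_b(\theta)\le0\}\ge m\Big)\le\binom Bp\mathrm P\big(\mathrm{Bin}(B-p,\alpha)\ge m-p\big)\le3^B\alpha^{m-p}.$$

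**Remark 1.** (i) For an infinite sequence $(X_b)$, Hoeffding's inequality and the Borel–Cantelli lemma now give

$$\limsup_{B\to\infty}\ \sup_{\theta\in A}\ B^{-1}\sum_{b=1}^B\mathbf 1\{X_b(\theta)\le0\}\le\alpha\qquad\text{P-a.s.}$$

This one-sided ULLN needs no entropy condition and puts no other restriction on the heterogeneity of the $X_b$.

(ii) The theorem is a probabilistic form of the colourful fractional Helly theorem [2]. For identically distributed $X_b$, a bound of this type appears in [6]. We include the short proof.

### 2.2. *The majority estimator*

Let $(z_t)$ be a stochastic process with values in a measurable space $Z$.

**Assumption 1.** Each $q_t:Z\times\Theta\to\mathbb R$ is measurable in $z$ and convex in $\theta$.

Given disjoint blocks $I_1,\dots,I_{4p}\subseteq\{1,\dots,n\}$, put $Q_b(\theta)=\sum_{t\in I_b}q_t(z_t,\theta)$.

**Definition 1.** We say that $\theta'$ *defeats* $\theta$ if $Q_b(\theta')\le Q_b(\theta)$ for at least $2p$ of the $4p$ blocks. Let

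$$R(\theta)=\sup\{\|\theta'-\theta\|:\theta'\in\Theta\text{ defeats }\theta\}.$$

A *majority estimator* with tolerance $\tau>0$ is a measurable $\hat\theta$ with $R(\hat\theta)\le\inf_\Theta R+\tau$.

Lemma A2 shows that such an estimator always exists. Write

$$U(\theta_0,r)=\{\theta\in\Theta:\ r/2\le\|\theta-\theta_0\|\le r\}.$$

The next result is generic in the sense of [18]: its input is a pointwise probability bound, however obtained.

**Corollary 1.** *Let Assumption 1 hold and let the blocks be nonrandom. Let $\beta$ be the total variation distance between the joint law of the $4p$ blocks of observations and the product of their laws. Fix $\theta_0\in\Theta$ and $r>0$, and suppose $\mathrm P(Q_b(\theta)\le Q_b(\theta_0))\le\alpha$ for all $b$ and all $\theta\in U(\theta_0,r)$. Then*

$$\mathrm P(\|\hat\theta-\theta_0\|>r+\tau)\le(405\alpha)^p+\beta.$$

**Remark 2.** Suppose the blocks are intervals separated by gaps of length at least $g$. By induction on the number of blocks, $\beta$ is then at most $4p-1$ times the coefficient of absolute regularity of $(z_t)$ at lag $g$. Corollary 1 therefore applies to heterogeneous absolutely regular processes, and in particular to $\phi$-mixing processes.

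## 3. RANDOM BLOCKS AND THE EXACT CONDITION FOR CONSISTENCY

Corollary 1 requires every block to be informative about every distant $\theta$. With heterogeneous data it may be unclear how to choose such blocks. We now show that choosing them at random is enough.

**Assumption 2.** The $z_t$ are independent. For some $\theta_0\in\Theta$, all $t$ and all $\theta\in\Theta$,

$$\mathrm E\exp\{q_t(z_t,\theta_0)-q_t(z_t,\theta)\}\le1.$$

This is the central condition of [21]. It holds when $q_t$ is a correctly specified negative log-likelihood. It also holds for a suitable multiple of the least squares criterion in linear regression with nonrandom regressors and uniformly sub-Gaussian errors. That multiple need not be known, since it does not affect $\hat\theta$.

Define

$$\ell_t(z,\theta)=\tfrac12[q_t(z,\theta)-q_t(z,\theta_0)],\qquad h_t(\theta)=1-\mathrm Ee^{-\ell_t(z_t,\theta)}.$$

Then $0\le h_t<1$. Each $h_t$ is continuous, because $e^{-\ell_t}$ is continuous in $\theta$ and bounded in $L_2$. Put $H_I=\sum_{t\in I}h_t$ and $H_n=\sum_{t\le n}h_t$.

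The key step says that random subsampling preserves information *uniformly* over a convex set. The functions $h_t$ need not be convex, and no bound on their complexity is assumed.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $A\subseteq\Theta$ be nonempty, compact and convex, with $H_n\ge K\ge32p$ on $A$. Let $I$ contain each $t\le n$ independently with probability $3/4$. Then*

$$\mathrm P\big(\min_AH_I\le K/640\big)\le2e^{-K/12}.$$

From now on $\hat\theta_n$ denotes a majority estimator whose blocks are formed by assigning each $t\le n$ to one of the $4p$ blocks uniformly at random. The assignments are independent of each other and of the data.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $r>0$, and suppose $H_n\ge K$ on $U(\theta_0,r)$. Then*

$$\mathrm P(\|\hat\theta_n-\theta_0\|>r+\tau)\le\exp(8p-K/2000).$$

**Remark 3.** Let $\omega_n(K)=\sup\{\|\theta-\theta_0\|:H_n(\theta)<K\}$ be the local modulus at $\theta_0$. For every $\delta\in(0,1)$, Theorem 2 shows that with probability at least $1-\delta$,

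$$\|\hat\theta_n-\theta_0\|\le2\,\omega_n\big(2000\,[8p+\log(1/\delta)]\big)+\tau. \tag{2}$$

The estimator does not depend on $\delta$ or on the functions $h_t$.

We now specialize to likelihoods.

**Assumption 3.** Under $\mathrm P_\theta$ the $z_t$ are independent, and $z_t$ has a strictly positive density $f_t(\cdot,\theta)$ with respect to a $\sigma$-finite measure $\nu_t$. For each $z$, the function $\log f_t(z,\cdot)$ is concave on $\Theta$.

Take $q_t=-\log f_t$ and

$$h_t(\theta,\theta')=1-\int\sqrt{f_t(z,\theta)f_t(z,\theta')}\,d\nu_t(z).$$

Under $\mathrm P_{\theta_0}$, Assumptions 1 and 2 hold with $h_t(\theta)=h_t(\theta,\theta_0)$.

**Theorem 3.** *Under Assumption 3 the following are equivalent.*

*(a) Condition (1) holds.*

*(b) Some estimator, possibly randomized, is weakly consistent at every $\theta\in\Theta$.*

*(c) For any tolerances $\tau_n\to0$, the estimator $\hat\theta_n$ is weakly consistent, uniformly on compact subsets of $\Theta$.*

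*(d) Some nonrandomized estimator is strongly consistent at every $\theta\in\Theta$.*

## 4. ADDITIONAL COMMENTS

(i) The convexity lemma [20, Theorem 10.8] also turns pointwise convergence into uniform convergence, but it needs a normalization with a finite limit. Under (1) the log-likelihood ratios diverge at speeds that depend on $\theta$. A convex function can be large at each fixed point with high probability and still have a long, thin valley in a random position. Section 5 shows that this happens. Theorem 1 says that $p+1$ independent valleys rarely meet.

(ii) Both terms in the argument of $\omega_n$ in (2) have the right order. For $n\ge C(p+\log(1/\delta))$ observations from $N(\theta,I_p)$, with $C$ a large constant, (2) gives the optimal Euclidean error of order $\{(p+\log(1/\delta))/n\}^{1/2}$.

More generally, let Assumption 3 hold, and let $\theta_1$ satisfy $H_n(\theta_1)\le K$ and $\max_{t\le n}h_t(\theta_1)\le1/2$. The affinity between the two laws of the sample is then at least $4^{-K}$. By the two-point testing bound, every estimator errs by at least $\|\theta_1-\theta_0\|/2$ with probability at least $16^{-K}/4$ under $\theta_0$ or under $\theta_1$. The comparison of risks with a Hellinger modulus goes back to Donoho and Liu [9].

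(iii) The constants are universal. Hence Theorem 2 applies to triangular arrays, and $p$ may grow with $n$. It also applies to identically distributed data without differentiability or finite Fisher information.

(iv) Unlike the laws in [18], our results require convexity in $\theta$. Theorems 2 and 3 also require independence, and dependent data are covered only by Corollary 1. We have not optimized the constants, and we make no claim about asymptotic efficiency or the cost of computing $\hat\theta_n$.

## 5. EXAMPLE

Let $y_t\in\{0,1\}$ be independent with $\mathrm P_\theta(y_t=1)=\Lambda(x_t'\theta)$. Here $\Lambda(v)=1/(1+e^{-v})$, $\Theta=\mathbb R^p$, and the $x_t$ are nonrandom. Assumption 3 holds for every design, so $\hat\theta_n$ is consistent exactly when (1) holds. For maximum likelihood the answer depends on the dimension.

**Theorem 4.** *(a) Let $p\le2$, and suppose $\sum_th_t(\theta,\theta_0)=\infty$ for all $\theta\ne\theta_0$. Then for every $\varepsilon>0$, with $\mathrm P_{\theta_0}$-probability tending to one, the likelihood attains its maximum and all maximizers lie within $\varepsilon$ of $\theta_0$.*

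*(b) Let $p\ge3$ and $\theta_0=(1,0,\dots,0)'$. There is a design for which (1) holds and the smallest eigenvalue of the information matrix diverges at every $\theta$, but the maximum likelihood estimator is not weakly consistent at $\theta_0$. It exists and is unique for all large $n$, $\mathrm P_{\theta_0}$-a.s. Yet for infinitely many $n$, with probability at least $1/3$, no maximizer satisfies $|\theta_3|\le1/8$.*

The regressors in part (b) are unbounded and grow very rapidly. The first two coordinates allow the likelihood to gain an arbitrarily large amount by fitting one rare response. Further observations make part of that gain unavailable unless the third coordinate is far from its true value. The rare response falls into only one block, so it controls only one vote in Definition 1.

## APPENDIX A

Let $X_1,\dots,X_B$ be random convex functions, and let $A\subseteq\Theta$ be nonempty, compact and convex. For $J\subseteq\{1,\dots,B\}$ put

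$$S_J=\{\theta\in A:X_b(\theta)\le0\text{ for all }b\in J\}.$$

Let $\theta_J$ be the unique point of $S_J$ with the smallest Euclidean norm $|\cdot|$. If $S_J$ is empty, let $\theta_J$ be a fixed point of $A$. Then $\theta_J$ is a measurable function of $(X_b)_{b\in J}$.[^1]

**Lemma A1.** *If $M$ has at least $p$ elements and $S_M\ne\emptyset$, then $\theta_J=\theta_M$ for some $J\subseteq M$ with exactly $p$ elements.*

*Proof.* The convex sets $D=\{\theta\in A:|\theta|<|\theta_M|\}$ and $S_{\{b\}}$, $b\in M$, have empty intersection. By Helly's theorem, some $p+1$ of them have empty intersection. One of these must be $D$, because all the others contain $\theta_M$. Let $J$ index the remaining $p$ sets. Then $\theta_M\in S_J$, and $S_J$ contains no point of smaller norm. ∎

**Proof of Theorem 1.** We may assume $A\ne\emptyset$. On the event in question, $S_M\ne\emptyset$ for some $M$ of size $m$. By Lemma A1 there is a $J$ of size $p$ such that $X_b(\theta_J)\le0$ for at least $m-p$ indices $b\notin J$.

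Fix $J$ and condition on $(X_b)_{b\in J}$. The $B-p$ events $\{X_b(\theta_J)\le0\}$, $b\notin J$, are then independent, and each has probability at most $\alpha$. Summing over $J$ gives the first inequality. The second follows from $\binom Bp\binom{B-p}{m-p}\le3^B$. ∎

**Lemma A2.** *Let Assumption 1 hold, and fix $\theta_0\in\Theta$ and $r>0$.*

*(a) A majority estimator exists for every $\tau>0$.*

*(b) If $R(\theta_0)\le r$, then $\|\hat\theta-\theta_0\|\le r+\tau$.*

*(c) There are at most $5^p$ nonrandom sets $A_j\subseteq U(\theta_0,r)$, each an increasing union of compact convex sets, such that $R(\theta_0)>r$ implies that some point of some $A_j$ defeats $\theta_0$.*

*Proof.* By convexity, if $\theta'$ defeats $\theta$, then so does every point on the segment between them. We use this fact in (a) and (c).

(a) For fixed $\theta$, the event that some point of a given compact set defeats $\theta$ is a finite union of events of the form $\{\min g\le0\}$, with $g$ a continuous random function on that set. Hence $R(\theta)$ is measurable.

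We claim that $R$ is upper semicontinuous. Let $\theta_k\to\theta$ in $\Theta$ and $0<a'<a<\limsup R(\theta_k)$. Along a subsequence, $\theta_k+av_k$ defeats $\theta_k$ on a fixed set of $2p$ blocks, where $\|v_k\|=1$ and $v_k\to v$. The point $\theta+av$ lies in the closure of $\Theta$, so $\theta+a'v\in\Theta$. Since $\theta_k+a'v_k$ defeats $\theta_k$ on the same blocks, continuity shows that $\theta+a'v$ defeats $\theta$. Thus $R(\theta)\ge a'$, which proves the claim.

Consequently $\inf_\Theta R$ equals the infimum over a fixed dense sequence. Let $\hat\theta$ be the first member of that sequence with $R\le\inf R+\tau$.

(b) Of any two points, at least one defeats the other. If $\hat\theta$ defeats $\theta_0$, their distance is at most $R(\theta_0)$. Otherwise it is at most $R(\hat\theta)\le R(\theta_0)+\tau$.

(c) The unit sphere of the dual norm has a $1/2$-net $\{\lambda_j\}$ with at most $5^p$ elements. It satisfies $\max_j\lambda_j(v)\ge\|v\|/2$ for all $v$. Put

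$$A_j=\{\theta\in\Theta:\|\theta-\theta_0\|\le r,\ \lambda_j(\theta-\theta_0)\ge r/2\}.$$

These sets lie in $U(\theta_0,r)$ and cover the points of $\Theta$ at distance $r$ from $\theta_0$. If $R(\theta_0)>r$, one of those points defeats $\theta_0$. Finally, intersect $A_j$ with an increasing sequence of compact convex sets that exhausts $\Theta$. ∎

**Proof of Corollary 1.** Suppose first that the blocks are independent. Apply Theorem 1 to $X_b=Q_b-Q_b(\theta_0)$, with $B=4p$ and $m=2p$, on the compact convex sets exhausting $A_j$. Passing to the limit and summing over $j$ gives

$$\mathrm P(R(\theta_0)>r)\le5^p3^{4p}\alpha^p=(405\alpha)^p.$$

Under the actual joint law, this probability is larger by at most $\beta$. Now use Lemma A2(b). ∎

**Proof of Lemma 1.** Put $N=\lfloor K/8\rfloor$, so that $N\ge4p$ and $K/10\le N\le K/8$. Let $\pi=1-4^{-1/N}$. Then $1/N\le\pi\le3/(2N)$.

For $t\le n$ and $b\le N$, let $\eta_{tb}$ be Bernoulli with mean $\pi$, and let $z_{tb}$ be a copy of $z_t$, all mutually independent. The assertion concerns only the law of $I$, so we may take

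$$I=\{t:\eta_{tb}=1\text{ for some }b\}.$$

Define

$$X_b(\theta)=\sum_{t\le n}\eta_{tb}\,\ell_t(z_{tb},\theta)-\log2,\qquad Y_b(\theta)=\exp\Big\{-\sum_{t\le n}\eta_{tb}\,\ell_t(z_{tb},\theta)\Big\}.$$

The $X_b$ are independent random convex functions, and $X_b\le0$ if and only if $Y_b\ge1/2$. Let $F$ be the event that some $\theta\in A$ satisfies $X_b(\theta)\le0$ for at least $N/2$ indices $b$. We bound $\mathrm P(F)$ from above and from below.

For $\theta\in A$, Markov's inequality gives

$$\mathrm P(X_b(\theta)\le0)\le2\prod_{t\le n}(1-\pi h_t(\theta))\le2e^{-K/N}<1.$$

Apply Theorem 1 with $m=\lceil N/2\rceil$, so that $m-p\ge N/4$. Since $\log(3\cdot2^{1/4})<4/3$,

$$\mathrm P(F)\le3^N(2e^{-K/N})^{N/4}\le e^{4N/3-K/4}\le e^{-K/12}. \tag{A.1}$$

For each value of $I$, fix a minimizer $\theta^*$ of $H_I$ over $A$. Conditionally on the array $\eta$, Assumption 2 gives

$$\mathrm E[Y_b(\theta^*)^2\mid\eta]\le1,\qquad\mathrm E[Y_b(\theta^*)\mid\eta]\ge1-\sum_t\eta_{tb}h_t(\theta^*).$$

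Therefore

$$\mathrm P(X_b(\theta^*)>0\mid\eta)\le4\,\mathrm E[(1-Y_b(\theta^*))^2\mid\eta]\le8\sum_t\eta_{tb}h_t(\theta^*).$$

Moreover $\mathrm E[\eta_{tb}\mid I]=(4\pi/3)\mathbf 1\{t\in I\}\le(2/N)\mathbf 1\{t\in I\}$. Hence

$$\mathrm P(X_b(\theta^*)>0\mid I)\le16H_I(\theta^*)/N.$$

On the event $\{\min_AH_I\le K/640\}$ the right side is at most $1/4$. By Markov's inequality, the conditional probability that more than $N/2$ of the $X_b(\theta^*)$ are positive is then at most $1/2$. Thus $\mathrm P(F\mid I)\ge1/2$ on that event, and (A.1) completes the proof. ∎

**Proof of Theorem 2.** We may assume $K\ge32p$, since otherwise the bound exceeds one. Let $b_t$ be the block to which $t$ is assigned, and put

$$X_b(\theta)=\sum_{t:\,b_t=b}\ell_t(z_t,\theta).$$

Fix a nonempty compact convex $A\subseteq U(\theta_0,r)$. Suppose some point of $A$ defeats $\theta_0$. By Lemma A1 there are disjoint sets $J,J'$, each consisting of $p$ blocks, such that

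$$\sum_{b\in J'}X_b(\theta_J)\le0. \tag{A.2}$$

There are at most $3^{4p}$ such pairs. Fix one, and let $I=\{t\le n:b_t\notin J\}$. This set has the distribution required in Lemma 1.

Let $\mathcal G$ be generated by $I$ and the pairs $(b_t,z_t)$ with $t\notin I$. Then $\theta_J$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $b_t$ and $z_t$ with $t\in I$ are independent, $z_t$ has its original law, and $b_t\in J'$ with probability $1/3$. The conditional probability of (A.2) is therefore at most

$$\mathrm E\Big[\exp\Big\{-\sum_{b\in J'}X_b(\theta_J)\Big\}\,\Big|\,\mathcal G\Big]=\prod_{t\in I}\big(1-h_t(\theta_J)/3\big)\le\exp\big(-\tfrac13\min_AH_I\big).$$

By Lemma 1, (A.2) has probability at most $2e^{-K/12}+e^{-K/1920}\le3e^{-K/1920}$.

Sum over $(J,J')$, let $A$ increase to $A_j$, and sum over $j$. Lemma A2(c) yields

$$\mathrm P(R(\theta_0)>r)\le3\cdot405^p\,e^{-K/1920}\le\exp(8p-K/2000).$$

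Lemma A2(b) completes the proof. ∎

**Proof of Theorem 3.** Clearly (c) and (d) each imply (b).

*(b) implies (a).* Kakutani's theorem states that two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors are summable, and mutually singular otherwise. So if (1) fails for some $\theta\ne\theta'$, then $\mathrm P_\theta$ and $\mathrm P_{\theta'}$ are equivalent. They remain so after an independent randomization is adjoined. No sequence can then converge in probability to $\theta$ under one measure and to $\theta'$ under the other.

*(a) implies (c).* By Scheffé's lemma, $\theta\mapsto f_t(\cdot,\theta)^{1/2}$ is continuous in $L_2(\nu_t)$, so $h_t$ is jointly continuous. Let $T\subseteq\Theta$ be compact, and let $r>0$ be so small that the closed $r$-neighbourhood of $T$ lies in $\Theta$. The set

$$W(T,r)=\{(\theta,\theta_0):\theta_0\in T,\ \theta\in U(\theta_0,r)\}$$

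is compact and misses the diagonal. By (1) and Dini's theorem, the partial sums of $\sum_th_t$ tend to infinity uniformly on $W(T,r)$. Theorem 2 now gives (c).

*(a) implies (d).* Let compact sets $T_j$ increase to $\Theta$, and choose $r_j\le1/j$ as above for $T_j$. Every tail of the series in (1) diverges uniformly on $W(T_j,r_j)$. Hence there are $4p$ consecutive intervals, ending at some $n_j>n_{j-1}$, on each of which the sum of the $h_t$ is at least $j$ throughout $W(T_j,r_j)$.

Let $\tilde\theta_j$ be a majority estimator based on these intervals, with tolerance $1/j$. For $\theta_0\in T_j$, Markov's inequality shows that Corollary 1 applies with $\alpha=e^{-j}$ and $\beta=0$. Therefore

$$\mathrm P_{\theta_0}(\|\tilde\theta_j-\theta_0\|>2/j)\le(405e^{-j})^p.$$

Use $\tilde\theta_j$ for $n_j\le n<n_{j+1}$, and apply the Borel–Cantelli lemma. ∎

## APPENDIX B

**Proof of Theorem 4(a).** Write $L(\theta)$ for the likelihood of the first $n$ observations. For each $\theta$ and $c>0$, Markov's inequality gives

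$$\mathrm P_{\theta_0}\big(L(\theta)\ge cL(\theta_0)\big)\le c^{-1/2}e^{-H_n(\theta)}. \tag{B.1}$$

By concavity it suffices to show, for every cube centred at $\theta_0$, that $L<L(\theta_0)$ on its whole boundary with probability tending to one. For $p=1$ this follows from (B.1).

Let $p=2$, and parametrize one side of the square linearly as $\theta(w)$, $0\le w\le1$. By Dini's theorem, $K_n=\min_wH_n(\theta(w))\to\infty$. Put $\varphi_t(\theta)=\arcsin\Lambda(x_t'\theta)^{1/2}$. Then

$$1-h_t(\theta,\theta')=\cos(\varphi_t(\theta)-\varphi_t(\theta')),$$

and $\varphi_t(\theta(w))$ is monotone in $w$. Define

$$d(w,w')=\sum_{t\le n}[\varphi_t(\theta(w))-\varphi_t(\theta(w'))]^2.$$

Monotonicity gives $d(w,w'')\ge d(w,w')+d(w',w'')$ for $w<w'<w''$. We can therefore choose a finite grid $0=w_0<\dots<w_M=1$ with $d(w_{j-1},w_j)=1$ for $j<M$ and $d(w_{M-1},w_M)\le1$. Since $\cos v\ge1-v^2/2$, the affinity between the sample laws at neighbouring grid points is at least $1/2$.

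Let $P_0$ and $P_1$ be the probability functions of the sample at two neighbouring grid points. The model is a canonical exponential family. At an intermediate point the probability function is therefore

$$P_0^{1-u}P_1^u\,e^{\Delta(u)},\qquad\Delta(u)=-\log\sum_yP_0(y)^{1-u}P_1(y)^u,$$

for some $u\in[0,1]$. The function $\Delta$ is concave and vanishes at $0$ and $1$. Hence $\Delta(u)\le2\Delta(1/2)\le\log4$, and so

$$\sup_wL(\theta(w))\le4\max_jL(\theta(w_j)).$$

By (B.1),

$$\mathrm P_{\theta_0}\Big(\sup_wL(\theta(w))\ge L(\theta_0)\Big)\le2\sum_je^{-H_n(\theta(w_j))}. \tag{B.2}$$

It remains to count grid points. We have $1-\cos v\ge v^2/3$ for $|v|\le\pi/2$. So if $i<j$ and $H_n\le k$ at both $\theta(w_i)$ and $\theta(w_j)$, then

$$j-i-1\le d(w_i,w_j)\le12k.$$

At most $12k+2$ grid points thus satisfy $H_n\le k$. The right side of (B.2) is consequently at most $2\sum_{k\ge K_n}(12k+2)e^{1-k}$, summed over integers $k$, and this tends to zero. The other three sides are treated in the same way. ∎

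**Proof of Theorem 4(b).** Put $\psi(v)=\log(1+e^{-v})$. An observation $(x,y)$ contributes the nonnegative amount $\psi(x'\theta)+(1-y)x'\theta$ to the negative log-likelihood.

*The design.* We construct it in stages. Each stage begins with $p$ observations whose regressors are the unit vectors. These observations alone ensure (1) and the divergence of the smallest eigenvalue. Almost surely, both responses eventually occur at each unit vector. From then on the negative log-likelihood is strictly convex and coercive, so it has a unique minimizer.

Suppose the unit vectors of the current stage have been placed. Let $C$ bound the total contribution of all observations placed so far, for all responses and all $\theta\in[-1,1]^p$. Choose an integer $m\ge3$, large enough for the requirements below. Put $G=\log m$ and $c_i=m^i$ for $i=1,\dots,m$. The rest of the stage consists of two groups for each $i$:

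- a *first group* of $N_i=\lceil e^{c_i}/m\rceil$ observations with $x=(c_i,c_i^2,0,\dots,0)'$;
- a *second group* of $N_i'=\lceil e^{4c_i}/m^2\rceil$ observations with $x=4(c_i,c_i^2,G,0,\dots,0)'$.

Then

$$\frac1m\le N_ie^{-c_i}\le\frac1m+e^{-m}\le\frac2m,\qquad\frac1{m^2}\le N_i'e^{-4c_i}\le\frac2{m^2}. \tag{B.3}$$

*The rare response.* Under $\theta_0$, each observation in these groups equals zero with probability at most $e^{-m}$. As $m\to\infty$, (B.3) shows that the expected number of zeros tends to one in the first groups and to zero in the second groups. Let $E$ be the event that the first groups contain exactly one zero and the second groups contain none. By the Poisson limit theorem, $\mathrm P_{\theta_0}(E)\to1/e$. Choose $m$ so that $\mathrm P_{\theta_0}(E)\ge1/3$ and $G>4(9+C)$.

Work on $E$, and let $j$ be the index of the group containing the zero. Put $u_i(\theta)=c_i(\theta_1-1)+c_i^2\theta_2$. The $2m$ groups contribute $c_j+D(\theta)$ to the negative log-likelihood, where

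$$D(\theta)=u_j+\sum_{i=1}^mN_i\,\psi(c_i+u_i)+\sum_{i=1}^mN_i'\,\psi\big(4(c_i+u_i+G\theta_3)\big).$$

*A distant point with a small criterion.* Let

$$\theta^*=(1-2G/c_j,\ G/c_j^2,\ 1,\ 0,\dots,0)'\in[-1,1]^p.$$

Then $u_i(\theta^*)=G(a^2-2a)$ with $a=c_i/c_j$. Hence $u_j=-G$, while $u_i\ge0$ for $i>j$ and $u_i\ge-2G/m\ge-1$ for $i<j$. In particular $u_i+G\ge0$ for all $i$. Using $\psi(v)\le e^{-v}$ and (B.3), we obtain

$$D(\theta^*)\le-G+\frac2m(m+me)+\frac2m\le-G+9. \tag{B.4}$$

*A lower bound near the true value.* Let $|\theta_3|\le1/8$. Since $\psi$ is nonnegative and decreasing, $D(\theta)\ge g(u_j(\theta))$, where

$$g(u)=u+N_j'\,\psi\big(4(c_j+u+G/8)\big).$$

The function $g$ is convex. Put $u_0=-3G/4$ and $v_0=4c_j-5G/2\ge0$. By (B.3),

$$g'(u_0)=1-4N_j'\Lambda(-v_0)\le1-2N_j'e^{-v_0}\le1-2m^{1/2}<0.$$

Thus $g(u)\ge g(u_0)\ge u_0$ for $u\le u_0$. Also $g(u)\ge u\ge u_0$ for $u\ge u_0$. Consequently

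$$D(\theta)\ge-3G/4\qquad\text{whenever }|\theta_3|\le1/8. \tag{B.5}$$

*Conclusion.* Consider the sample size at the end of the stage. By (B.4), the negative log-likelihood at $\theta^*$ is at most $c_j-G+9+C$. By (B.5), it is at least $c_j-3G/4$ whenever $|\theta_3|\le1/8$. The first number is strictly smaller than the second, because $G>4(9+C)$. Hence on $E$ no maximizer of the likelihood satisfies $|\theta_3|\le1/8$. This holds at the end of every stage, with $\mathrm P_{\theta_0}(E)\ge1/3$. ∎

## Endnotes

[^1]: The event $\{S_J\ne\emptyset\}=\{\min_A\max_{b\in J}X_b\le0\}$ is measurable. On it, $\theta_J$ is the limit, as $k\to\infty$, of the unique minimizer over $A$ of the continuous, strictly convex random function $|\theta|^2+k\sum_{b\in J}\max\{X_b(\theta),0\}$.

## References

[1] Andrews, D. W. K. (1987). Consistency in nonlinear econometric models: A generic uniform law of large numbers. *Econometrica*, **55**, 1465–1471.

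[2] Bárány, I., Fodor, F., Montejano, L., Oliveros, D. and Pór, A. (2014). Colourful and fractional $(p,q)$-theorems. *Discrete Comput. Geom.*, **51**, 628–642.

[3] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425–517.

[4] Baraud, Y. and Chen, J. (2024). Robust estimation of a regression function in exponential families. *J. Statist. Plann. Inference*, **233**.

[5] Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325.

[6] Campi, M. C. and Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *J. Optim. Theory Appl.*, **148**, 257–280.

[7] Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

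[8] Chen, K., Hu, I. and Ying, Z. (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Ann. Statist.*, **27**, 1155–1163.

[9] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

[10] Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Ann. Statist.*, **13**, 342–368.

[11] Gourieroux, C. and Monfort, A. (1981). Asymptotic properties of the maximum likelihood estimator in dichotomous logit models. *Journal of Econometrics*, **17**, 83–97.

[12] Hoadley, B. (1971). Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case. *Ann. Math. Statist.*, **42**, 1977–1991.

[13] Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. Math.*, **49**, 214–224.

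[14] Lai, T. L., Robbins, H. and Wei, C. Z. (1979). Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.*, **9**, 343–361.

[15] Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: Theory and practice. *Ann. Statist.*, **48**, 906–931.

[16] Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, **22**, 925–965.

[17] Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer, New York.

[18] Pötscher, B. M. and Prucha, I. R. (1994). On the formulation of uniform laws of large numbers: A truncation approach. *Statistics*, **25**, 343–360.

[19] Pratt, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.*, **76**, 103–106.

[20] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

[21] van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.*, **16**, 1793–1861.

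[22] Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.*, **9**, 501–513.
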